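\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\lace}{\textsc{Lace}}
\newcommand{\lacep}{\textsc{Lace}\textsuperscript{+}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Obj}{\mathsf{Obj}}
\newcommand{\Cells}{\mathsf{Cells}}
\newcommand{\EqO}{\mathsf{EqO}}
\newcommand{\EqV}{\mathsf{EqV}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\MaxSol}{\mathsf{MaxSol}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\seton}{\mathsf{set}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\Ssw}{\Sigma_{\mathsf{sw}}}
\newcommand{\Sswr}{\Sigma^{-}_{\mathsf{sw}}}
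\newcommand{\step}[1]{\begin{center}\underline{#1}\end{center}}

\title{A Short Proof of the Data Complexity of Entity Resolution\\ with Global and Local Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \lacep{} framework for collective entity resolution uses rules and denial constraints to merge entity references globally and data values locally. Its authors determined the data complexity of seven reasoning tasks, with and without inequalities in the constraints (similarity tests being polynomial-time). We give a short, self-contained proof of all fourteen completeness results. The lower bounds come from a single specification with two rules and two constraints, one of which is dropped in the inequality-free case. The same argument works with global merges alone and with local merges alone. The upper bounds come from a single closure procedure.
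\end{abstract}

\section{Introduction}

Entity resolution (ER) asks which constants of a database stand for the same thing. In the \lace{} framework \citep{lace}, hard rules demand merges, soft rules permit them, and denial constraints exclude some of the outcomes. Merges are global, and each may enable further ones. The extension \lacep{} \citep{laceplus} also has local merges, which affect individual occurrences of a value. The main result about \lacep{}, Theorem~2 of that paper, gives the exact data complexity of recognizing solutions and maximal solutions, of deciding whether a solution exists, and of deciding possible and certain merges and answers.

The published proof is spread over two papers. The upper bounds take four lemmas and eleven arguments, which include three fixpoint procedures. The lower bounds are imported from \citet{lace}. Transferring them to specifications with only local merges takes a further theorem, which simulates global merges by local ones. We know of no other proof.

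Our contribution is a proof of the whole classification from four short lemmas and the textbook complete problems for P, NP, coNP and $\Pi_2^p$. For the lower bounds, we use databases in which the only available merges are disjoint pairs, which we call \emph{switches}. Transitivity then plays no role, and global and local merges behave alike, so no simulation is needed. The ER semantics is examined just once, and what remains is propositional: one description of the maximal models associated with a formula gives all ten bounds above P, and path systems give the other four. For the upper bounds, one closure procedure yields all the polynomial-time algorithms, and the other bounds follow by counting quantifiers.

Several ingredients are known. Polynomial-time evaluation, monotonicity, saturation and the test of maximality by one-step extensions all appear in the proof of \citet{laceplus}, which our upper bounds condense. As we recall it, the P-hardness proof of \citet{lace} already represents a derived Horn atom by a merged pair; path systems are used for a related ER problem by \citet{scafoglieri}. Our use of guards adapts the saturation technique for minimal models \citep{cadoli,eiter}, and treating opposite literals as separate atoms is standard. No result of these papers is assumed. For implementations of the framework, see \citet{aspen,aspenplus}, and for a survey, see \citet{survey}.

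\section{Preliminaries}

\noindent\textbf{Databases}\quad There are three disjoint sorts of constants: \emph{objects}, \emph{values} and \emph{tuple identifiers (tids)}. A schema declares each position $1,\dots,k$ of each $k$-ary relation symbol to be an object position or a value position. A \emph{database} $D$ is a finite set of well-sorted facts $R(t,c_1,\dots,c_k)$, each with its own tid $t$ in position~$0$. We identify a fact with its tid and write $t[i]$ for $c_i$. The set of objects in $D$ is $\Obj(D)$. The set $\Cells(D)$ consists of the \emph{cells} $\tup{t,i}$, where $i$ is a value position of the fact $t$.

\smallskip\noindent\textbf{Queries and Constraints}\quad A \emph{conjunctive query (CQ)} is a conjunction of relational atoms over variables and constants, with some variables existentially quantified. Where stated, we also allow inequality atoms $u\neq u'$ or similarity atoms $u\approx u'$. Similarity predicates have a fixed meaning. A \emph{denial constraint} is an expression $q\to\bot$, where $q$ is a Boolean CQ that may contain inequalities between variables of its relational atoms.

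\smallskip\noindent\textbf{Equivalence Relations}\quad A \emph{merge} is a pair of objects or a pair of cells of $D$. A \emph{state} is a set $M=E\cup V$, where $E$ and $V$ are equivalence relations on $\Obj(D)$ and $\Cells(D)$, respectively. We write $I$ for the least state, and $M+\alpha$ for the least state containing $M$ and the merge $\alpha$.

\smallskip\noindent\textbf{Complete Problems}\quad A \emph{formula} is built from propositional literals using binary $\wedge$ and $\vee$. For formulas $\varphi$, satisfiability is NP-complete, unsatisfiability and validity are coNP-complete \citep{cook71}, and the truth of $\forall X\exists Y\varphi$ is $\Pi_2^p$-complete \citep{stockmeyer,wrathall}. A set $K$ is \emph{closed} under a set $H$ of triples if $(p,p',r)\in H$ and $p,p'\in K$ imply $r\in K$. A \emph{path system} consists of finitely many nodes, some of them \emph{sources}, and a set of triples of nodes. A node is \emph{accessible} if it lies in the least closed set containing the sources. Accessibility of a given node is P-complete under logspace reductions \citep{cook74}.

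\section{\texorpdfstring{\lacep}{Lace+} Framework}

We recall the definitions of \citet{laceplus}, phrased in terms of states.

\subsection{Syntax of \texorpdfstring{\lacep}{Lace+} Specifications}

\emph{Rules for objects} and \emph{rules for values} are written, respectively,
\[
q(x,y)\to\EqO(x,y)\qquad\text{and}\qquad q(x_t,y_t)\to\EqV(\tup{x_t,i},\tup{y_t,j}).
\]
Here $q$ is a CQ that may contain similarity atoms, and $\to$ is either $\Rightarrow$ (a \emph{hard} rule) or $\dashrightarrow$ (a \emph{soft} rule). In the first form, $x$ and $y$ appear only in object positions. In the second, each of $x_t$ and $y_t$ appears just once, as the tid of an atom, and $i$ and $j$ are value positions of the respective atoms.

\begin{definition}
A \emph{specification} $\Sigma$ consists of finitely many rules and a finite set $\Delta$ of denial constraints. It is \emph{inequality-free} if $\Delta$ contains no inequality atom.
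\end{definition}

\subsection{Semantics of \texorpdfstring{\lacep}{Lace+} Specifications}

The database $D_M$ \emph{induced} by a state $M$ has a set $M(t,i)$ of constants in each position $i$ of each fact $t$. This set is $\{t\}$ for $i=0$, the class of $t[i]$ for an object position, and $\{t'[j]\mid(\tup{t,i},\tup{t',j})\in M\}$ for a value position.

\begin{definition}\label{def:eval}
Let $q$ be a Boolean query. Choose for each relational atom $\pi$ of $q$ a fact $t_\pi$ with the same relation symbol. For a term $u$ of $q$, let $h(u)$ consist of the constants of $D$ that lie in $M(t_\pi,i)$ whenever $u$ is in position $i$ of $\pi$, and that equal $u$ if $u$ is a constant. Then $q$ \emph{holds} in $D_M$ if, for some choice of the facts:
\begin{enumerate}
\item every $h(u)$ is non-empty;
\item for each atom $u\approx u'$, some $c\in h(u)$ and $c'\in h(u')$ satisfy $c\approx c'$;
\item for each atom $u\neq u'$, the sets $h(u)$ and $h(u')$ are disjoint.
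\end{enumerate}
For a query $q(\vec x)$, we write $\vec c\in q(D_M)$ if $q$ holds in $D_M$ once $\vec c$ is substituted for $\vec x$.
\end{definition}

A rule for objects with body $q$ \emph{proposes at $M$} the merges in $q(D_M)$. A rule for values proposes at $M$ the merges $(\tup{t,i},\tup{t',j})$ with $(t,t')\in q(D_M)$. The state $M$ \emph{satisfies} a rule if it contains all merges which that rule proposes at $M$. It satisfies $q\to\bot$ if $q$ does not hold in $D_M$.

\begin{definition}\label{def:sol}
A \emph{derivation} of $M$ is a sequence $I=M_0,\dots,M_n=M$ with $M_{k+1}=M_k+\alpha_k$, where some rule proposes $\alpha_k$ at $M_k$. A \emph{candidate solution} is a state that has a derivation. A \emph{solution} is a candidate solution that satisfies the hard rules and $\Delta$. The solutions form the set $\Sol(D,\Sigma)$, and the inclusion-maximal ones form $\MaxSol(D,\Sigma)$.\footnote{Two evident misprints in \citet{laceplus} are corrected here. Constants are also checked in position~$0$ (their Definition~3). A rule body is evaluated before its merge is made (their Definition~4), as it is in the derivations in their proof of Theorem~1.}
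\end{definition}

\section{Computational Aspects}

The problems \textsc{Rec} and \textsc{MaxRec} ask whether a given set of merges is a solution and a maximal solution, respectively, and \textsc{Existence} asks whether there is a solution. Given a merge $\alpha$, \textsc{PossMerge} (resp.\ \textsc{CertMerge}) asks whether $\alpha\in M$ for some (resp.\ every) maximal solution $M$. The problems \textsc{PossAns} and \textsc{CertAns} ask the same about the condition $\vec c\in q(D_M)$, for a CQ $q$ without inequalities and a given tuple $\vec c$. In \emph{data complexity}, the schema, $\Sigma$ and $q$ are fixed: upper bounds hold for all choices of these, and lower bounds for some choice.

The following is Theorem~2 of \citet{laceplus}, with explicit witnesses for hardness.

\begin{theorem}\label{thm:main}
Let the similarity predicates be decidable in polynomial time. In data complexity, each problem is complete for the class shown:
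\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
 & all specifications & inequality-free\\
\midrule
\textsc{Rec} & P & P\\
\textsc{MaxRec} & coNP & P\\
\textsc{Existence} & NP & P\\
\textsc{PossMerge}, \textsc{PossAns} & NP & NP\\
\textsc{CertMerge}, \textsc{CertAns} & $\Pi_2^p$ & coNP\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds in the two columns hold for the specifications $\Ssw$ and $\Sswr$ of Figure~\ref{fig:spec}, respectively, both in the global version (no rules for values) and in the local version (no rules for objects).
\end{theorem}

\begin{figure}[t]
\hrule
\begin{align*}
\sigma&:\ \mathrm{Free}(w)\dashrightarrow\seton(w)
&\delta_1&:\ \mathrm{Conflict}(u,v)\wedge\on(u)\wedge\on(v)\to\bot\\
\rho&:\ \mathrm{Horn}(u,v,w)\wedge\on(u)\wedge\on(v)\Rightarrow\seton(w)
&\delta_2&:\ \mathrm{Guard}(u,v)\wedge\on(u)\wedge\off(v)\to\bot
\end{align*}
Here $\on(u)$ stands for $\Sw(u,z,z)$ and $\off(u)$ for $\Sw(u,z,z')\wedge z\neq z'$. The variables $z,z'$, the omitted tids and the blanks below are fresh existential variables at each use.

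\smallskip
\emph{Global version.} All positions are object positions, and $\psi\to\seton(w)$ stands for
\[\psi\wedge\Sw(w,x,y)\to\EqO(x,y).\]
\emph{Local version.} All positions are value positions, and $\psi\to\seton(w)$ stands for
\[\psi\wedge\Sw(x_t,w,\_,\_)\wedge\Sw(y_t,w,\_,\_)\to\EqV(\tup{x_t,2},\tup{y_t,3}).\]
\hrule
\caption{The specifications $\Ssw=\{\sigma,\rho,\delta_1,\delta_2\}$ and $\Sswr=\{\sigma,\rho,\delta_1\}$.}\label{fig:spec}
\end{figure}

We describe the construction for the lower bounds here and give all proofs in the appendix. The specification $\Ssw$ is an interpreter for the following propositional structures.

\begin{definition}
A \emph{switch system} $W$ has a finite set $A$ of \emph{switches} with a distinguished element $\top$, a set $F\subseteq A\setminus\{\top\}$ of \emph{free} switches, \emph{triples} $H\subseteq A^2\times(A\setminus\{\top\})$, \emph{conflicts} $C\subseteq A^2$ and \emph{guards} $G\subseteq A^2$. For $L\subseteq F$, let $L^+$ be the least superset of $L\cup\{\top\}$ closed under $H$. A \emph{model} of $W$ is a set $K=L^+$, with $L\subseteq F$, such that
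\begin{itemize}
\item no conflict has both of its components in $K$, and
\item for each guard $(p,p')$, if $p\in K$ then $p'\in K$.
\end{itemize}
\end{definition}

The database $D^W$ lists $F$, $H$, $C$ and $G$ in the relations Free, Horn, Conflict and Guard, and has a fact $\Sw(t_p,p,a_p,b_p)$ for each $p\in A$. The constants $a_p,b_p$ are new and all distinct, except that $a_\top=b_\top$. A switch $p\neq\top$ is turned on by the merge
\[
\alpha_p=(a_p,b_p)\ \text{ (global version)},\qquad \alpha_p=(\tup{t_p,2},\tup{t_p,3})\ \text{ (local version)}.
\]
The solutions for $D^W$ will correspond exactly to the models of $W$. Note that a triple turns its last switch on, whereas a guard only demands that its last switch be turned on by other means.

\begin{definition}\label{def:formula}
Let $\varphi$ be a formula whose variables are split into disjoint, possibly empty, sets $X$ and $Y$. The switches of the system $W(\varphi,Y)$ are $\top$, the literals over $X\cup Y$, and the subformulas of $\varphi$. Furthermore:
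\begin{itemize}
\item the free switches are the literals;
\item a subformula $r=p\wedge p'$ gives the triple $(p,p',r)$, and a subformula $r=p\vee p'$ gives $(p,p,r)$ and $(p',p',r)$;
\item each variable $v$ gives the conflict $(v,\neg v)$;
\item each literal $\ell$ over $Y$ gives the guard $(\ell,\varphi)$.
\end{itemize}
\end{definition}

Thus a model may assign the variables of $X$ at will, but may assign a variable of $Y$ only if it makes $\varphi$ true.

\begin{example}
Let $\varphi=x\wedge y$ and $Y=\{y\}$. The models of $W(\varphi,Y)$ are $\{\top\}$, $\{\top,x\}$, $\{\top,\neg x\}$ and $\{\top,x,y,\varphi\}$. The last two are maximal. The maximal model that omits $\varphi$ displays the counterexample to $\forall x\exists y\,\varphi$.
\end{example}

\appendix
\section*{Appendix}

Four lemmas precede the proof of Theorem~\ref{thm:main}. The first two concern an arbitrary fixed specification and serve the upper bounds. The other two serve the lower bounds.

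\begin{lemma}\label{lem:eval}
For a fixed query $q$, the condition $\vec c\in q(D_M)$ is decidable in polynomial time. If $q$ has no inequality atom, the condition is preserved when $M$ grows. In particular, a merge that a rule proposes at $M$ is proposed by that rule at every larger state.
\end{lemma}

\begin{proof}
There are polynomially many choices of facts in Definition~\ref{def:eval}, and each is checked in polynomial time. For a given choice, the sets $h(u)$ grow with $M$, which preserves Conditions 1 and~2.
\end{proof}

\begin{lemma}\label{lem:closure}
From $D$ and a state $M$, one can compute in polynomial time a state $\cl(M)$ such that:
\begin{enumerate}
\item[(a)] $\cl(M)$ is a candidate solution that satisfies the hard rules;
\item[(b)] $\cl(M)\subseteq N$ for every solution $N\supseteq M$;
\item[(c)] $M\subseteq\cl(M)$ if $M$ is a candidate solution.
\end{enumerate}
\end{lemma}

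\begin{proof}
Start with $J=I$. As long as some merge $\alpha\notin J$ is proposed at $J$ by a hard rule, or is proposed at $J$ by a soft rule and belongs to $M$, replace $J$ by $J+\alpha$ for the first such $\alpha$. Let $\cl(M)$ be the final $J$. Each step unites two equivalence classes, so by Lemma~\ref{lem:eval} this takes polynomial time.

(a) The run is a derivation, and it stops only when the hard rules are satisfied.

(b) The inclusion $J\subseteq N$ is an invariant. Indeed, an added merge either belongs to $M\subseteq N$, or is proposed by a hard rule at $J$, hence at $N$, and so belongs to $N$.

(c) Take a derivation $M_0,\dots,M_n$ of $M$. We have $M_0\subseteq\cl(M)$. If $M_k\subseteq\cl(M)$, then $\alpha_k\in M$ is proposed at $\cl(M)$. As the run has stopped, $\alpha_k\in\cl(M)$, and so $M_{k+1}\subseteq\cl(M)$.
\end{proof}

Given a switch system $W$ and a set $K$ with $\top\in K\subseteq A$, let $M_K$ be the least state of $D^W$ containing $\alpha_p$ for all $p\in K\setminus\{\top\}$.

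\begin{lemma}\label{lem:switch}
In both versions, $K\mapsto M_K$ is a bijection from the models of $W$ to $\Sol(D^W,\Ssw)$ that preserves and reflects inclusion. For $p\neq\top$, we have $p\in K$ iff $\alpha_p\in M_K$ iff $p$ is an answer to the CQ $\on(u)$ in $D^W_{M_K}$. If $W$ has no guards, the same holds for $\Sswr$.
\end{lemma}

\begin{proof}
Let $\top\in K\subseteq A$. The pairs $\alpha_p$ are disjoint, so the non-singleton classes of $M_K$ are just the pairs $\alpha_p$ with $p\in K\setminus\{\top\}$. Hence $K\subseteq K'$ iff $M_K\subseteq M_{K'}$. In the induced database, the last two positions of $t_p$ both hold $\{a_p,b_p\}$ when $p\in K$, and every other position holds only its original constant. Therefore
\begin{equation}
\on(p)\text{ holds iff }p\in K,\qquad\off(p)\text{ holds iff }p\notin K.\tag{$*$}
\end{equation}
So the merges outside $M_K$ that are proposed at $M_K$ are the $\alpha_r$ with $r\notin K$ such that $r\in F$ (rule~$\sigma$), or $(p,p',r)\in H$ for some $p,p'\in K$ (rule $\rho$).

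Now $I=M_{\{\top\}}$ and $M_K+\alpha_r=M_{K\cup\{r\}}$. The candidate solutions are thus the states $M_K$ where $K$ is obtained from $\{\top\}$ by adding free switches and applying triples. Every set $L^+$ with $L\subseteq F$ is obtained in this way. Conversely, a set $K$ so obtained is contained in $(K\cap F)^+$, with equality if $K$ is closed under $H$. As $M_K$ satisfies $\rho$ iff $K$ is closed under $H$, the candidate solutions that satisfy $\rho$ are exactly the states $M_{L^+}$. By $(*)$, the constraints $\delta_1$ and $\delta_2$ express the conditions on conflicts and on guards. Without guards, $\delta_2$ holds vacuously.
\end{proof}

An \emph{assignment} to a set of variables is a set consisting of exactly one literal over each of them.

\begin{lemma}\label{lem:formula}
The maximal models of $W(\varphi,Y)$ are the sets $L^+$ where $L$ is
\begin{enumerate}
\item[(i)] an assignment to $X\cup Y$ that satisfies $\varphi$, or
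\item[(ii)] an assignment to $X$ that is contained in no assignment of type (i).
\end{enumerate}
The switch $\varphi$ belongs to those of type (i) and not to those of type (ii).
\end{lemma}

\begin{proof}
For a set $L$ of literals, write $L\models\varphi$ if $\varphi$ evaluates to true when exactly the literals in $L$ count as true. This property is preserved when $L$ grows, and by induction on subformulas it is equivalent to $\varphi\in L^+$. The literals in $L^+$ are those in $L$, so $L\mapsto L^+$ preserves and reflects inclusion. Call $L$ \emph{admissible} if $L^+$ is a model. This means that $L$ contains no two opposite literals, and that $L\models\varphi$ or $L$ has no literal over $Y$.

The listed sets are admissible. They are pairwise incomparable: sets of the same type have the same size, and a set of type (ii) is neither larger than nor contained in a set of type (i). It remains to show that every admissible $L$ lies in a listed set. If $L\models\varphi$, any extension of $L$ to an assignment to $X\cup Y$ has type (i); this also shows that $\varphi\notin L^+$ for type (ii). Otherwise $L$ extends to an assignment to $X$, which has type (ii) or lies in a set of type (i).
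\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bounds:} By Lemma~\ref{lem:switch}, it is enough to reduce to questions about the models of a switch system $W$. Membership of a switch in a model can be expressed both as a merge and as an answer to the fixed CQ $\on(u)$. A reduction that uses no guards applies to both $\Ssw$ and $\Sswr$. The database $D^W$ and the state $M_K$ are computable from $W$ and $K$ in logarithmic space.

\step{Hardness for NP, coNP and $\Pi_2^p$.}

We apply Lemma~\ref{lem:formula} to $W(\varphi,Y)$, which is computable in polynomial time.
\begin{itemize}
\item \textsc{CertMerge}, \textsc{CertAns}. The switch $\varphi$ is in every maximal model iff there is none of type (ii), that is, iff $\forall X\exists Y\varphi$ is true. This gives $\Pi_2^p$-hardness. For $Y=\emptyset$ there are no guards, and the condition is the validity of $\varphi$. This gives coNP-hardness for $\Sswr$.
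\item \textsc{PossMerge}, \textsc{PossAns}. Take $Y=\emptyset$, so that there are no guards. The switch $\varphi$ is in some maximal model iff $\varphi$ is satisfiable.
\item \textsc{Existence}. Take $Y=\emptyset$ and add the guard $(\top,\varphi)$. This keeps just the models that contain $\varphi$, so a model remains iff $\varphi$ is satisfiable.
\item \textsc{MaxRec}. Take $X=\emptyset$. As $\varphi$ has a variable, the empty set does not have type (i). Hence $\emptyset^+=\{\top\}$ is a maximal model iff the empty set has type (ii), that is, iff $\varphi$ is unsatisfiable.
\end{itemize}

\step{Hardness for P.}

Let $g$ be a node of a path system. Take as switches its nodes and a new element $\top$, and as triples its own triples and $(\top,\top,s)$ for each source $s$. There are no free switches and no guards. The only possible model is $\emptyset^+$, and it contains $g$ iff $g$ is accessible. We obtain two logspace reductions.
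\begin{itemize}
\item \textsc{Existence}. With the single conflict $(g,g)$, there is a model iff $g$ is not accessible. This suffices because P is closed under complement.
\item \textsc{Rec}, \textsc{MaxRec}. Use no conflicts, and add the triples $(g,g,r)$ for all nodes $r$. If $g$ is accessible, then $\emptyset^+$ becomes the set $A$ of all switches. Otherwise it is unchanged and omits $g$. So $A$ is a model, necessarily a maximal one, iff $g$ is accessible.
\end{itemize}

\noindent\textbf{Upper bounds:} Fix any specification. States have polynomial size, and inputs to \textsc{Rec} or \textsc{MaxRec} that are not states are rejected at once. By Lemma~\ref{lem:eval}, we can list the merges proposed at a state, and test whether it satisfies $\Delta$, in polynomial time.

\step{Membership in P.}

A state $M$ is a solution iff $\cl(M)=M$ and $M$ satisfies $\Delta$. Necessity follows from Lemma~\ref{lem:closure}(b,c), and sufficiency from Lemma~\ref{lem:closure}(a). So \textsc{Rec} is in P.

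Now let $\Sigma$ be inequality-free. Then
\begin{equation}
\text{a candidate solution $M$ is contained in a solution iff $\cl(M)$ satisfies $\Delta$.}\tag{$\dagger$}
\end{equation}
Indeed, if $\cl(M)$ satisfies $\Delta$, then it is such a solution by (a) and (c). If it violates $\Delta$, then so does every larger state by Lemma~\ref{lem:eval}, and by (b) no solution contains $M$.

Applying $(\dagger)$ to $I$ decides \textsc{Existence}. For \textsc{MaxRec}, a solution $M$ is not maximal iff, for some $\alpha\notin M$ proposed at $M$, the candidate solution $M+\alpha$ is contained in a solution. The condition is clearly sufficient. Conversely, take a derivation of a solution $N\supsetneq M$, and let $\alpha$ be its first merge outside $M$. Then $\alpha$ is proposed at a state contained in $M$, hence at $M$, and $M+\alpha\subseteq N$. So \textsc{MaxRec} is decided by one \textsc{Rec} test and polynomially many uses of $(\dagger)$.

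\step{Membership in NP, coNP and $\Pi_2^p$.}

Let $Q(M)$ be either of the conditions $\alpha\in M$ and $\vec c\in q(D_M)$. It is decidable in polynomial time and preserved when $M$ grows. Since every solution lies in a maximal one, $Q$ holds in some maximal solution iff it holds in some solution. With quantifiers ranging over states, the problems therefore read as follows.
\begin{center}
\begin{tabular}{ll}
\textsc{Existence} & $\exists M\ \big(M\in\Sol(D,\Sigma)\big)$\\[2pt]
\textsc{PossMerge}, \textsc{PossAns} & $\exists M\ \big(M\in\Sol(D,\Sigma)\wedge Q(M)\big)$\\[2pt]
\textsc{MaxRec} & $M\in\Sol(D,\Sigma)\wedge\forall N\supsetneq M\ \big(N\notin\Sol(D,\Sigma)\big)$\\[2pt]
\textsc{CertMerge}, \textsc{CertAns} & $\forall M\ \big(M\notin\MaxSol(D,\Sigma)\vee Q(M)\big)$
\end{tabular}
\end{center}
As \textsc{Rec} is in P, the first two lines are in NP and the third is in coNP. The fourth is then in $\Pi_2^p$. For inequality-free specifications it is in coNP, because \textsc{MaxRec} is in P.
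\end{proof}

\begin{remark}
One may also require of certain merges and answers that a solution exists, as is done in the appendix of \citet{laceplus}. Theorem~\ref{thm:main} is unaffected. The system $W(\varphi,Y)$ always has the model $\{\top\}$, and the additional \textsc{Existence} test is in $\mathrm{NP}\subseteq\Pi_2^p$ in general and in $\mathrm{P}$ in the inequality-free case.
\end{remark}

\end{document}
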